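\documentclass{article}

\usepackage[paper=a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Convergence Time of Player-specific Congestion Games on Circles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a player-specific congestion game on a circle, the resources are the $n$ nodes of a cycle, and each edge is a player who chooses one of its two endpoints. Ackermann and R\"oglin showed that the random best response dynamics of every such game reaches a Nash equilibrium after $O(n^2)$ steps in expectation. We give a self-contained proof of about one page, with the explicit bound $3n^2+4n$.

The proof has two cases. If all players copy their left neighbor, or all copy their right neighbor, the dynamics reduces to a fair random walk. In every other game, the best responses are threshold rules for a suitable numbering of the resources, and a single quadratic potential bounds the length of every sequence of best responses.
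\end{abstract}

\section{Introduction}

This note is about the time that selfish players need to reach a pure Nash equilibrium in a player-specific singleton congestion game. Each player of such a game occupies one resource and suffers a delay that grows with the number of players there, according to a function of its own. Milchtaich~\cite{Mil} proved that best responses may run in a cycle, but that some sequence of them leads from any state to an equilibrium. Hence the dynamics stops almost surely if the moving player is drawn at random.

Ackermann and R\"oglin~\cite{AR} asked how long this takes when every player has two resources to choose from, so that the players form the edges of a graph on the resources. For trees with $n$ nodes they obtained a bound of $2n^2$ steps under every schedule. Their main result~\cite[Theorem~4]{AR} concerns circles, where the dynamics can cycle: the random dynamics stops after $O(n^2)$ steps in expectation.

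Their proof for circles sorts the players into six types. Games in which some player has a dominant strategy are reduced to trees, and from there to a convergence theorem for games with common delays. In the remaining games they follow two kinds of tokens around the circle, and tabulate in which directions the tokens move and where they get stuck. This leaves four cases. Three are settled by three different potential functions, two of them lexicographic, and the fourth by a random walk.

We prove the same theorem, for all games on circles and all initial states. We keep the random walk and replace everything else by one lemma. A player's best response is a monotone Boolean function of the strategies of its two neighbors. Only two of the four inputs of such a function are incomparable. Consequently, in order to write it as a threshold rule, one needs at most one inequality between the weights of the player's two resources. These inequalities can all be met by the weights $1,\ldots,n$ unless they run around the whole circle, and that is exactly the case of the random walk. Once the weights exist, the usual energy of a threshold network is a potential with range $O(n^2)$. The argument needs no tokens, no list of types, and no result on trees or on games with common delays.

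Section~\ref{sec:circles} contains this proof. So that both convergence theorems of~\cite{AR} are covered, Section~\ref{sec:trees} gives a condensed version of their argument for trees. It is not used afterwards. We do not address their conjecture that convergence can take super-polynomial time in general games.

\subsection{Definitions and Notations}

We use the model of~\cite{AR}. A \emph{player-specific congestion game on a graph} has a resource for every node and a player for every edge. In a \emph{state}, every player occupies one endpoint of its edge, and the \emph{congestion} $n_r$ is the number of players on resource $r$. Player $i$ has delay $d^i_r(n_r)$ on $r$. The functions $d^i_r$ are strictly increasing, and there are no ties: $d^i_r(k)\ne d^i_s(l)$ for the two resources $r,s$ of player $i$ and all $k,l$.

A player is \emph{unsatisfied} if switching to its other resource would lower its delay. A \emph{step} is such a switch by one player, and a state without unsatisfied players is a \emph{Nash equilibrium}. A \emph{best response schedule} is any rule for picking the unsatisfied player who moves next. The \emph{random best response dynamics} picks one uniformly at random.

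\subsection{Related Work}

Rosenthal~\cite{Ros} found a potential for congestion games with common delays. Ieong et al.~\cite{Ieong} turned it into a polynomial bound for singleton games by replacing delays with their ranks. Mavronicolas et al.~\cite{MMMT} studied potentials for common delays combined with player-specific constants. Our Lemma~\ref{lem:potential} can be read as a reduction to such a game with linear delays.

The quadratic potential below is the energy of a threshold network with symmetric weights, due to Hopfield~\cite{Hop} and used by Goles, Fogelman-Souli\'e, and Pellegrin~\cite{GFP} to bound convergence times. Poljak~\cite{Pol} bounded local search for Max-Cut in cubic graphs by passing to small weights that allow the same moves. Closest to our lemma are the quadratic bounds for local search on binary Boolean constraints of maximum degree two, by Kaznatcheev, Cohen, and Jeavons~\cite{KCJ} and by Heimann, Hoang, and Hougardy~\cite{HHH}. Those results start from a given objective function and shrink its coefficients. In our setting no objective function is given, and none need exist. What we add is the observation that the weights can be read off the best responses in all games on circles outside the random walk case.

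That case was identified and analyzed in~\cite{AR}. It also corresponds to the shift rule in the work of Fat\`es et al.~\cite{FMST} on asynchronous cellular automata, where all cells obey the same rule. None of the results mentioned here is assumed in our proofs.

\section{Player-specific Congestion Games on Trees}\label{sec:trees}

The following proof is the reduction to common delays from~\cite{AR}, carried out directly on the ranks used in~\cite{Ieong}.

\begin{theorem}
On a tree with $n$ nodes, no best response schedule makes more than $(n-1)^2$ steps.
\end{theorem}

\begin{proof}
Call $(r,k)$ with $1\le k\le\deg(r)$ a \emph{slot} of resource $r$. Each player $i$ orders the slots of its two resources by the values $d^i_r(k)$. We build one list of all $2(n-1)$ slots that agrees with all these orders. Choose a root, list its slots by increasing $k$, and add the other resources one by one, each after its parent. When $s$ is added, the list and the player who joins $s$ to its parent agree on the slots of the parent, since both order them by $k$. So the slots of $s$ can be inserted as this player requires.

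In any state, the $n-1$ slots $(r,k)$ with $k\le n_r$ are called \emph{filled}. A step from $r$ to $s$ empties $(r,n_r)$ and fills $(s,n_s+1)$, which comes earlier in the list. Thus the sum of the positions of the filled slots decreases. Two sums of $n-1$ distinct numbers from $\{1,\ldots,2(n-1)\}$ differ by at most $(n-1)^2$.
\end{proof}

\section{Player-specific Congestion Games on Circles}\label{sec:circles}

Let $n\ge2$, and read all indices modulo $n$. Player $i$ chooses between the resources $r_i$ and $r_{i+1}$. We write $x_i=0$ for the first choice and $x_i=1$ for the second. Given the choices of its neighbors, its delay would be $d^i_{r_i}(1+x_{i-1})$ on $r_i$ and $d^i_{r_{i+1}}(2-x_{i+1})$ on $r_{i+1}$. Its best response is therefore $f_i(x_{i-1},x_{i+1})$, where $f_i\colon\{0,1\}^2\to\{0,1\}$ is given by
\begin{equation}\label{eq:rule}
 f_i(a,b)=1 \quad\Longleftrightarrow\quad d^i_{r_i}(1+a)>d^i_{r_{i+1}}(2-b).
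\end{equation}
Since delays increase, $f_i$ is \emph{monotone}, that is, non-decreasing in both arguments.

We call player $i$ a \emph{copier} if $f_i(1,0)\ne f_i(0,1)$. By monotonicity, a copier with $f_i(1,0)=1$ has $f_i(a,b)=a$ for all $a,b$, and one with $f_i(0,1)=1$ has $f_i(a,b)=b$. We speak of a \emph{left} and a \emph{right} copier, respectively. (These are the types $3$ and $3'$ of~\cite{AR}.) A game is \emph{rotating} if all players are left copiers or all players are right copiers.

\subsection{Rotating Games and a Lower Bound}

We begin with the random walk of~\cite{AR}.

\begin{lemma}\label{lem:walk}
In a rotating game, the random best response dynamics started in a state with $\sum_i x_i=k$ makes exactly $k(n-k)$ steps in expectation.
\end{lemma}

\begin{proof}
By symmetry, assume that all players are left copiers. Player $i$ is unsatisfied if and only if $x_{i-1}-x_i\ne0$, and its move adds $x_{i-1}-x_i$ to $K=\sum_j x_j$. These $n$ differences sum to zero, so equally many of them are $+1$ and $-1$. They all vanish if and only if $K\in\{0,n\}$. Hence $K$ performs a fair $\pm1$ walk until it hits $0$ or $n$, at which point the dynamics stops. This is the gambler's ruin: its expected duration $T_k$ is the unique solution of $T_0=T_n=0$ and $T_k=1+\frac12(T_{k-1}+T_{k+1})$ for $0<k<n$, namely $k(n-k)$.
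\end{proof}

Rotating games exist for every $n$. For congestions $1$ and $2$, give player $i$ the delays $1,4$ on $r_i$ and $2,3$ on $r_{i+1}$. Taking $k=\lfloor n/2\rfloor$ yields the lower bound of~\cite{AR}.

\begin{corollary}
For every $n\ge 2$, some game on a circle with $n$ players has a state from which the random best response dynamics needs $\lfloor n^2/4\rfloor$ steps in expectation.
\end{corollary}

\subsection{An Upper Bound}

\begin{theorem}\label{thm:main}
For every player-specific congestion game on a circle with $n$ players and every initial state, the expected number of steps of the random best response dynamics is at most $3n^2+4n$.
\end{theorem}

For rotating games this follows from Lemma~\ref{lem:walk}. The next lemma covers all other games.

\begin{lemma}\label{lem:potential}
If a game on a circle is not rotating, then no best response schedule makes more than $3n^2+4n$ steps.
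\end{lemma}

\begin{proof}
\emph{Weights.} Draw an arc from $r_{i+1}$ to $r_i$ for every left copier $i$, and from $r_i$ to $r_{i+1}$ for every right copier $i$. Each edge of the circle carries at most one arc. A directed cycle would therefore use all $n$ edges in the same direction, and the game would be rotating. So there is no directed cycle, and we can number the resources $1,\ldots,n$ in such a way that the numbers increase along the arcs. If $w_i$ is the number of $r_i$, then
\begin{equation}\label{eq:weights}
 w_i>w_{i+1}\ \text{ for left copiers } i,
 \qquad
 w_i<w_{i+1}\ \text{ for right copiers } i.
\end{equation}

\emph{Thresholds.} Let $\ell_i(a,b)=w_ia+w_{i+1}b$. We claim that $f_i(p)=0$ and $f_i(q)=1$ imply $\ell_i(p)<\ell_i(q)$. If $p$ and $q$ are comparable coordinatewise, then $q$ is the larger one by monotonicity, and the claim holds because the weights are positive. Otherwise $\{p,q\}=\{(1,0),(0,1)\}$, so $i$ is a copier and the claim is~\eqref{eq:weights}. Since $\ell_i$ takes integer values between $0$ and $w_i+w_{i+1}$, there is thus a number $t_i\in\mathbb{Z}+\frac12$ with $|t_i|\le w_i+w_{i+1}+\frac12$ such that
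\begin{equation}\label{eq:threshold}
 f_i(a,b)=1\quad\Longleftrightarrow\quad w_ia+w_{i+1}b>t_i .
\end{equation}

\emph{Potential.} Let
\[
 \Phi(x)=\sum_i t_ix_i-\sum_i w_ix_{i-1}x_i .
\]
Changing $x_i$ from $0$ to $1$ adds $t_i-w_ix_{i-1}-w_{i+1}x_{i+1}$ to $\Phi$, and the opposite change subtracts it. This quantity lies in $\mathbb{Z}+\frac12$, and by~\eqref{eq:threshold} it is negative exactly when the best response of player $i$ is $1$. Hence every step lowers $\Phi$ by at least $\frac12$. With $W=\sum_i w_i=n(n+1)/2$, any two values of $\Phi$ differ by at most $\sum_i|t_i|+W\le 3W+n/2$. So there are at most $6W+n=3n^2+4n$ steps.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Consequences of the Proof}

The argument also recovers two finer results of~\cite{AR}.

First, for $n\ge3$ the best response dynamics on a circle can cycle if and only if the game is rotating. Lemma~\ref{lem:potential} gives one direction. For the other, assume by symmetry that all players are left copiers, and start with $x_i=1$ for a single player $i$. Moving player $i+1$ and then player $i$ shifts this state by one position, and $n$ such shifts close a cycle.

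Second, if a game on a circle has no copiers, then~\eqref{eq:weights} imposes no condition. All weights may then be set to $1$, and every schedule stops after at most $6W+n=7n$ steps. This includes the linear bound of~\cite[Lemma~11]{AR}, which covers the games in which every $f_i$ is the conjunction or every $f_i$ is the disjunction of its arguments.

\end{document}
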